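# The Worst-Case Error of Kernel-Based Reinforcement Learning on Representative States

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel-based reinforcement learning (RL) becomes cheap when every sampled state is replaced by a representative state within distance $d_{\max}$. Kveton and Theocharous (2012) bounded the resulting change in the value function. Their bound is exponential in $1/\sigma^2$, where $\sigma$ is the kernel width, and quadratic in the horizon $H=1/(1-\gamma)$. We determine the true worst case. For a fixed number of actions and a fixed number $m$ of state variables, it is

$$\Theta\left(H\min\left\{1,\ \frac{d_{\max}}{\sigma^2}\sqrt H,\ \frac{d_{\max}}{\sigma^{m+2}}\right\}\right).$$

The last term comes from a bound on the relative error at every state, which depends on neither the discount factor nor the sample size. For samples of polynomial size, we show that the exponent $m+2$ becomes $m+1$, up to logarithmic factors.

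## Introduction

Kernel-based RL (Ormoneit and Sen 2002) turns $n$ observed transitions into a finite decision problem, with one state per transition. Solving this problem is expensive. Kveton and Theocharous (2012) therefore round the sampled states to $k$ representative states. Their main result, Proposition 2, bounds the effect of the rounding on the value function by

$$\frac{d_{\max}}{1-\gamma}\left[\frac{L_\sigma}{\Delta}r_{\max}+\gamma\left(L_V+\frac{L_\sigma}{\Delta}V_{\max}\right)\right].\tag{1}$$

Here $\Delta=e^{-1/(2\sigma^2)}$, $L_\sigma=e^{-1/2}/\sigma$, and $L_V$ is an assumed Lipschitz constant of the value functions. The largest value $V_{\max}$ can be $H$ times the largest reward $r_{\max}$.

In this paper, we replace Equation 1 with matching upper and lower bounds for the same algorithm. Let $\eta=d_{\max}/\sigma^2$. First, we show that the error is at most $2\eta H^{3/2}$ in any metric space. Second, in $\mathbb R^m$, rounding changes every value by a factor of at most $\exp[O(\eta\sigma^{-m})]$, whatever the horizon. Third, we construct problems on which the better of these bounds is attained up to a constant. The second and third results are our main contribution. Proposition 7 combines them and also gives the dependence on the sample size.

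The second result implies that one set of representative states is accurate for all discount factors. This includes the undiscounted time to reach a goal, for which Equation 1 is infinite.

Our assumptions are as follows. The state space $(\mathbf X,d)$ has diameter at most 1, and $\sigma\le1$. The sample $\{(\mathbf x_t,a_t,r_t,\mathbf x'_t)\}_{t=1}^n$ is arbitrary, except that it contains every action of the finite set $\mathcal A$. Rewards lie in $[0,1]$; for other ranges, our additive bounds scale with the width of the range.

In the *Euclidean case*, $\mathbf X\subset\mathbb R^m$ carries the Euclidean distance. We then take $\mathbf X$ to be convex, since passing to the convex hull preserves the diameter. We fix a cover of $\mathbf X$ by $N_\sigma\le(5/\sigma)^m$ *cells* of diameter at most $\sigma$.

## Markov decision processes

We need two facts about finite Markov decision processes (MDPs) with a discount factor $\gamma<1$ (Puterman 1994). First, the Bellman equation has a unique solution, which is the pointwise maximum of the values of deterministic stationary policies. One of these policies attains the maximum in all states. Second, if a policy has the transition matrix $P$, then

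$$G=(I-\gamma P)^{-1}=\sum_{j\ge0}\gamma^jP^j$$

is nonnegative and its rows sum to $H$. Inequalities between vectors and functions of vectors are entrywise, and $u_+=\max\{u,0\}$.

## Related work

Barreto, Precup, and Pineau (2016) compress kernel-based RL by stochastic factorization. Their Proposition 1 multiplies the error in the transition matrices by $H^2$. Domingues *et al.* (2021) use representative states online and bound a different quantity, the regret in a Lipschitz MDP. We know of no earlier lower bound for the error in Equation 1.

Standard tools already improve Equation 1. The simulation lemma (Kearns and Singh 2002) and the Lipschitz continuity of the softmax yield $O(\eta H^2)$. Bounding the total variance along a trajectory is a known way to save a factor of $\sqrt H$ (Azar, Munos, and Kappen 2013). Our Proposition 1 is an application of that idea.

The closest work to our horizon-free bound is entrywise perturbation theory. O'Cinneide (1993) showed that relative errors in transition probabilities cause relative errors in the stationary distribution, with an exponent equal to the number of states. Thiede, Van Koten, and Weare (2015) refine this with hitting probabilities. Solan (2003) and Chatterjee (2012) prove versions for values, and Zhang, Ji, and Du (2022) use such a bound in tabular RL. Our MDP has $n$ states, so counting states gives an exponent of order $n\eta$. We replace $n$ with $O(\sigma^{-m})$.

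Several of our ingredients are borrowed. The quantity in Equation 6 is the total sensitivity of Langberg and Schulman (2010). The use of midpoints in Proposition 2 follows Minty's (1962) parametrization of monotone maps. The functions $J_i$ below are modeled on Tanaka's formula for local time. Our lower bound arranges states in the order of Morton (1966).

## Kernel-based RL on representative states

Let $\tau^a=\{t:a_t=a\}$, and let $\xi$ map a state to its nearest representative state. We assume that $\xi$ moves no $\mathbf x_t$ or $\mathbf x'_t$ by more than $d_{\max}$. We compare the solutions $V$ and $\tilde V$ of

$$\begin{aligned}V(\mathbf x)&=\max_a\sum_{t\in\tau^a}\lambda^a_t(\mathbf x)\,[r_t+\gamma V(\mathbf x'_t)],\\ \tilde V(\mathbf x)&=\max_a\sum_{t\in\tau^a}\tilde\lambda^a_t(\mathbf x)\,[r_t+\gamma\tilde V(\xi(\mathbf x'_t))].\end{aligned}\tag{2}$$

The weights $\lambda^a_t(\mathbf x)\propto\exp[-d^2(\mathbf x_t,\mathbf x)/(2\sigma^2)]$ sum to one over $\tau^a$. The weights $\tilde\lambda^a_t$ are defined likewise, with $\xi(\mathbf x_t)$ in place of $\mathbf x_t$. These are the two fixed points to which Equation 1 refers.

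### Interpolation

Fix $\mathbf x\in\mathbf X$ and write $\mathbf x'_0=\mathbf x$, with the convention that this extra point is not rounded. For $\theta\in[0,1]$, we define distances $d_{it}$ that go from $d(\mathbf x_t,\mathbf x'_i)$ at $\theta=0$ to $d(\xi(\mathbf x_t),\xi(\mathbf x'_i))$ at $\theta=1$. In a general metric space, we interpolate these two numbers linearly. In the Euclidean case, we instead move each point along the segment to its representative at constant speed. The symbols $\mathbf x_t$ and $\mathbf x'_i$ then denote the current positions. In both cases, $d_{it}\le1$, and

$$g_{it}=-\frac1{2\sigma^2}\frac{\partial (d_{it}^2)}{\partial\theta}\quad\text{satisfies}\quad|g_{it}|\le2\eta\,d_{it}.$$

Consider the MDP on $\{0,\dots,n\}$ in which action $a$ leads from $i$ to $t\in\tau^a$ with probability proportional to $\exp[-d_{it}^2/(2\sigma^2)]$ and pays $r_t$. By Equation 2, the optimal value of state 0 is $V(\mathbf x)$ at $\theta=0$ and $\tilde V(\mathbf x)$ at $\theta=1$. So it suffices to prove our upper bounds for each fixed policy $\pi$ and then maximize over $\pi$.

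Let $P$ and $v$ be the transition matrix and the value of $\pi$ at a given $\theta$. Let $\mathbb E_i$ denote the expectation over $t$ drawn from row $i$ of $P$. Put $y_t=r_t+\gamma v_t\in[0,H]$, so that $v_i=\mathbb E_iy_t$. A dot denotes the derivative in $\theta$. Since $\dot P_{it}=P_{it}(g_{it}-\sum_sP_{is}g_{is})$, we have $\dot v_i=\mathbb E_i[g_{it}(y_t-v_i)]+\gamma(P\dot v)_i$. Therefore

$$|\dot v|\le2\eta\,G\beta,\qquad\beta_i=\mathbb E_i\big[d_{it}\,|y_t-v_i|\big].\tag{3}$$

We bound $G\beta$ with a potential function. Let $\psi$ be concave and nondecreasing on $[0,H]$, with $\psi(0)=0$. Define its *gap* $\Gamma_i=\psi(v_i)-\mathbb E_i\psi(y_t)$. Since $\psi(y_t)\ge\psi(\gamma v_t)\ge\gamma\psi(v_t)$, we have $\Gamma\le(I-\gamma P)\psi(v)$, and so

$$G\Gamma\le\psi(v).\tag{4}$$

Each upper bound below comes from one choice of $\psi$. The choice may depend on $\pi$ and $\theta$.

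### Theoretical analysis

We begin with a quadratic potential.

**Proposition 1.** *In any metric space and for all $\mathbf x$,*

$$|V(\mathbf x)-\tilde V(\mathbf x)|\le2\eta H^{3/2},\qquad\Big|\sqrt{V(\mathbf x)}-\sqrt{\tilde V(\mathbf x)}\Big|\le\sqrt2\,\eta H.$$

**Proof:** Take $\psi(u)=u(2H-u)$. Then $\Gamma_i=\mathbb E_i(y_t-v_i)^2\ge\beta_i^2$. By the Cauchy–Schwarz inequality and Equation 4, $G\beta\le\sqrt{H\,G\Gamma}\le\sqrt{H\psi(v)}$. Since $\psi(v)\le\min\{H^2,2Hv\}$, Equation 3 gives $|\dot v|\le2\eta H^{3/2}$ and $|\dot v|\le2\sqrt2\,\eta H\sqrt v$. Now integrate the derivatives of $v_0$ and $\sqrt{v_0+\epsilon}$ over $\theta$, and let $\epsilon\to0$. ■

The second inequality bounds the error by $\sqrt8\,\eta H\sqrt{V_{\max}}\le\sqrt8\,\eta H(1+\gamma V_{\max})$. With $r_{\max}=1$, Equation 1 is therefore larger by a factor of at least $\sigma e^{(\sigma^{-2}-1)/2}/\sqrt8$. This factor exceeds 1 for all $\sigma\le0.45$, and exceeds $10^{20}$ at $\sigma=0.1$.

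The rest of this subsection concerns the Euclidean case. We first limit the number of essentially different distributions that a Gaussian kernel can produce, however the sample is reweighted.

**Proposition 2.** *Let $T$ be finite, let $w_t>0$, and let $\mu_t(\mathbf u)\propto w_t\exp[-\|\mathbf u-\mathbf x_t\|^2/(2\sigma^2)]$ be normalized over $t\in T$. Suppose that points $\mathbf u_t$ are given for $t\in T'\subseteq T$, and that all midpoints $(\mathbf u_t+\mathbf x_t)/2$ lie in one cell. Then $\sum_{t\in T'}\mu_t(\mathbf u_t)\le\sqrt e$.*

**Proof:** Write $p_t=\mu_t(\mathbf u_t)$. For $s,t\in T'$, the weights and normalizing constants cancel in

$$\ln\frac{p_sp_t}{\mu_s(\mathbf u_t)\mu_t(\mathbf u_s)}=\frac{\langle\mathbf u_s-\mathbf u_t,\ \mathbf x_s-\mathbf x_t\rangle}{\sigma^2}\le\frac{\|(\mathbf u_s+\mathbf x_s)-(\mathbf u_t+\mathbf x_t)\|^2}{4\sigma^2}\le1.$$

Thus $(p_sp_t)^2\le e\,[p_t\mu_s(\mathbf u_t)]\,[p_s\mu_t(\mathbf u_s)]$. The inequality of arithmetic and geometric means gives

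$$p_sp_t\le\tfrac{\sqrt e}2\,[p_t\mu_s(\mathbf u_t)+p_s\mu_t(\mathbf u_s)].\tag{5}$$

Summing over $s,t\in T'$ yields $(\sum_tp_t)^2\le\sqrt e\sum_tp_t$. ■

It follows that for all weights $w\ge0$, with $0/0=0$,

$$\sum_t\max_i\frac{P_{it}w_t}{(Pw)_i}\le S,\qquad S=\sqrt e\,|\mathcal A|N_\sigma.\tag{6}$$

To see this, take each nonzero term and let $\mathbf u_t=\mathbf x'_i$ for a maximizing $i$. Then apply Proposition 2 to each action $a$ and each cell, with $T=\{t\in\tau^a:w_t>0\}$.

Next, we turn Equation 6 into a potential. Let $D_i=\frac12\mathbb E_i|y_t-v_i|$. The gap of the function $\min\{u,c\}$ is

$$J_i(c)=\begin{cases}\mathbb E_i(c-y_t)_+&c\le v_i,\\ \mathbb E_i(y_t-c)_+&c\ge v_i.\end{cases}$$

The function $J_i$ is nonnegative, 1-Lipschitz, and zero outside $(0,H)$. It rises to $J_i(v_i)=D_i$ and then falls. We show that a few levels $c$ are nearly optimal for all rows at once.

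**Proposition 3.** *There is a set $\mathcal C\subset(0,H)$ of at most $10S$ levels such that $\sum_{c\in\mathcal C}J_i(c)\ge D_i/4$ for all $i$.*

**Proof:** For each row with $D_i>0$, the set $I_i=\{c:J_i(c)\ge D_i/4\}$ is a closed interval containing $v_i$. Select the interval with the smallest right endpoint, add this endpoint to $\mathcal C$, discard all intervals containing it, and repeat. In the end, $\mathcal C$ meets every $I_i$, and the $L=|\mathcal C|$ selected intervals are disjoint. It remains to bound $L$.

Let $u_1<\dots<u_L$ be the values $v_i$ of the selected rows. For $1\le l\le\lfloor(L-1)/2\rfloor$, let $c_l=(u_{2l-1}+u_{2l+1})/2$ and define the tent function

$$\phi_l(u)=(u-u_{2l-1})_+-2(u-c_l)_++(u-u_{2l+1})_+.$$

It is positive on $(u_{2l-1},u_{2l+1})$ and zero elsewhere.

Suppose that $u_{2l}\le c_l$, and let $i$ be the selected row with $v_i=u_{2l-1}$. The interval $I_i$ does not contain $u_{2l}$, so it does not contain $c_l$. Hence

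$$\mathbb E_i\phi_l(y_t)\ge D_i-2J_i(c_l)\ge D_i/2.$$

If $u_{2l}>c_l$, the mirror image of this argument gives the same bound for the selected row with $v_i=u_{2l+1}$.

Finally, let $w_t=\sum_l\phi_l(y_t)$. The function $\sum_l\phi_l$ is 1-Lipschitz and vanishes at $u_1,u_3,\dots$. So for the row $i$ chosen for tent $l$, we have $w_t\le|y_t-v_i|$ and $(Pw)_i\le2D_i$. The indices $t$ with $\phi_l(y_t)>0$ therefore contribute at least $1/4$ to the sum in Equation 6. These index sets are disjoint for different $l$. Thus $\lfloor(L-1)/2\rfloor\le4S$, and $L\le8S+2\le10S$. ■

We can now remove the horizon.

**Proposition 4.** *In the Euclidean case, for all $\gamma<1$ and all $\mathbf x$,*

$$e^{-\kappa}V(\mathbf x)\le\tilde V(\mathbf x)\le e^{\kappa}V(\mathbf x),\qquad\kappa=264\,|\mathcal A|N_\sigma\,\eta.$$

*In particular, $\|V-\tilde V\|_\infty\le\kappa H$.*

**Proof:** Take $\psi(u)=\sum_{c\in\mathcal C}\min\{u,c\}$. By Proposition 3, $\beta_i\le2D_i\le8\Gamma_i$ and $\psi(v)\le10Sv$. Equations 3 and 4 give $|\dot v|\le160\,\eta Sv\le\kappa v$. Hence $e^{-\kappa\theta}v_0$ is nonincreasing in $\theta$ and $e^{\kappa\theta}v_0$ is nondecreasing. The last claim follows from $1-e^{-\kappa}\le\kappa$. ■

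One more factor of $\sigma$ can be gained when $n$ and $H$ are not exponentially large. The reason is that $\beta_i$ is smaller when $\mathbf x'_i$ is near the data, and few essentially different rows can be far from the data.

**Proposition 5.** *In the Euclidean case, with $\ell=\ln(enH)$,*

$$\|V-\tilde V\|_\infty\le\eta H\,\big(384\,\ell^2|\mathcal A|\,\sigma N_\sigma+4\big).$$

**Proof:** First, let $\rho_i=\min_{t\in\tau^{\pi(i)}}d_{it}$ and $R_i=\min\{1,\rho_i+\sigma\sqrt{2\ell}\}$. We have

$$P_{it}\le\exp[-(d_{it}^2-\rho_i^2)/(2\sigma^2)].\tag{7}$$

So the event $d_{it}>R_i$ has probability at most $ne^{-\ell}\le1/H$, and $\beta_i\le2R_iD_i+1$.

Second, let $q_t=\max_iP_{it}R_i$ and $Q=\sum_tq_t$. Take

$$\psi(u)=\sum_tq_t\int_0^H\frac{\min\{u,c\}}{1+|c-y_t|}\,dc\ \le\ 2\ell Qu.$$

The interval $|c-v_i|\le D_i$ lies in $[0,H]$. On this interval, $J_i(c)\ge D_i-|c-v_i|$ and $\mathbb E_i|c-y_t|\le3D_i$. By $q_t\ge P_{it}R_i$ and Jensen's inequality,

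$$\Gamma_i\ge R_i\int_0^H\frac{J_i(c)\,dc}{1+\mathbb E_i|c-y_t|}\ge\frac{R_iD_i^2}{1+3D_i}\ge\frac{R_iD_i}3-\frac19.$$

Thus $\beta_i\le6\Gamma_i+2$, and Equations 3 and 4 give $|\dot v|\le\eta H(24\ell Q+4)$.

Finally, we bound $Q$. For each $t$ with $q_t>0$, let $\mathbf u_t=\mathbf x'_i$ for a maximizing $i$. Let $\mu_t$ be as in Proposition 2, with unit weights on $\tau^{a_t}$, and let $p_t=\mu_t(\mathbf u_t)$. The function $\ln\mu_t$ is concave, being an affine function minus a log-sum-exp of affine functions. Moreover, $\mu_t(\mathbf x_t)\ge1/n$. Hence

$$\mu_t\big((1-\alpha)\mathbf u_t+\alpha\mathbf x_t\big)\ge p_tn^{-\alpha}\ge p_t/e\qquad\text{for }0\le\alpha\le1/\ell.$$

The midpoints between these points and $\mathbf x_t$ form a segment of length $\|\mathbf u_t-\mathbf x_t\|/(2\ell)$. The segment meets $k_t\ge\max\{1,\|\mathbf u_t-\mathbf x_t\|/(2\ell\sigma)\}$ cells. Apply Proposition 2 to each action and cell, with one point from every segment of that action that meets the cell. This gives $\sum_tp_tk_t\le eS$. Also,

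$$q_t\le p_t\big(\|\mathbf u_t-\mathbf x_t\|+\sigma\sqrt{2\ell}\big)\le(2+\sqrt2)\,\ell\sigma\,p_tk_t.$$

So $Q\le16\,\ell\,|\mathcal A|\,\sigma N_\sigma$, and integration over $\theta$ completes the proof. ■

### Cover tree quantization

A cover tree (Beygelzimer, Kakade, and Langford 2006) supplies representative states whose separation is proportional to their cover error. For fixed $m$, there are $O(d_{\max}^{-m})$ of them. By Propositions 1 and 4, an error of $\epsilon H$ is guaranteed with

$$k=O\left(\left[\frac{\min\{\sqrt H,\ |\mathcal A|\sigma^{-m}\}}{\epsilon\sigma^2}\right]^m\right)$$

representative states. This number stays bounded as $\gamma\to1$. The same calculation with Equation 1 and $V_{\max}=H$ gives at best order $[He^{1/(2\sigma^2)}/(\epsilon\sigma)]^m$.

### Practical issues

Our proofs compare the two models policy by policy. So a policy that is optimal at $\theta=1$ loses at most twice our additive bounds at $\theta=0$, and it earns at least $e^{-2\kappa}V(\mathbf x)$. For the same reason, the maximum over actions may be replaced by a minimum over costs.

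Terminal transitions are handled by setting $y_t=r_t$ and zeroing the corresponding columns of $P$ in $G$. Equations 3 and 4 remain valid, and so does Proposition 4. With unit costs and $\gamma\uparrow1$, it shows that rounding changes the optimal expected time to the goal by a factor of at most $e^\kappa$.

Kveton and Theocharous (2012) also use a smoothed model. It amounts to splitting each transition into weighted copies, whose states move by at most $d_{\max}$. Fixed weights affect neither Equation 3 nor Equation 6, so Propositions 1 and 4 cover this model too.

Finally, dense samples give smaller errors. Suppose that every state is within $\rho$ of a sampled state of each action. By Equation 7 and the bound $\ln n$ on entropy, $\mathbb E_id_{it}^2\le(\rho+2d_{\max})^2+2\sigma^2\ln n$. In the proof of Proposition 1, $\beta_i^2\le\Gamma_i\,\mathbb E_id_{it}^2$. Both of its bounds can therefore be multiplied by $\sqrt{(\rho+2d_{\max})^2+2\sigma^2\ln n}$.

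## Worst-case problems

We now show that the upper bounds are attained. We embed a random walk on $\{0,\dots,M\}$ in the state space. The walk has a drift of order $\eta$, which rounding erases.

### Layout of the states

The states must be packed at density of order $\sigma^{-m}$, and yet the kernel must create almost no shortcuts in the walk. Fix a dimension $m'\ge1$. For an integer $j\ge0$, deal its binary digits cyclically to $m'$ integers $b_1(j),\dots,b_{m'}(j)$. Let $\nu(l)$ be the exponent of 2 in $l$, and define

$$\chi(b)=\sum_{l=1}^b(1+\nu(l))\le2b,\qquad\mathbf z(j)=4m'\sigma\,\big(\chi(b_1(j)),\dots,\chi(b_{m'}(j))\big).$$

Suppose that the highest digit in which $j$ and $j'$ differ has position $s\ge0$. In some coordinate, the two dealt integers $b<b'$ then have their highest differing digit at position $\lfloor s/m'\rfloor$. So $(b,b']$ contains a multiple of $2^{\lfloor s/m'\rfloor}$, and $\chi(b')-\chi(b)\ge(s+1)/m'$. Since $1+|j-j'|\le2^{s+1}$,

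$$\|\mathbf z(j)-\mathbf z(j')\|\ge4\sigma\log_2(1+|j-j'|).$$

Define the *sites* $\mathbf p_0=\mathbf z(0)$, $\mathbf p_M=\mathbf z(3M)$, and $\mathbf p_j=\mathbf z(M+j)$ for $0<j<M$. We call $0$ and $M$ the *ends*, and the other indices *interior*. Let $K_{ij}=\exp[-\|\mathbf p_i-\mathbf p_j\|^2/(2\sigma^2)]$. Because $8/\ln2>11$, for $i\ne j$ we have

$$K_{ij}\le(1+|i-j|)^{-11},\quad\text{and}\quad K_{ij}\le(1+M)^{-11}\ \text{ if } i\text{ is an end}.\tag{8}$$

All dealt integers are at most $2(6M)^{1/m'}$. Therefore $\|\mathbf p_j\|\le1/8$ whenever $M\le c_{m'}\sigma^{-m'}$, where $c_{m'}=\frac16(128\,m'^{3/2})^{-m'}$.

### Random walk problem

**Proposition 6.** *Let $m'\in\{m-1,m\}$ be positive, and let $M$ be an integer with $50\le M\le\min\{1/\eta,\sqrt H,c_{m'}\sigma^{-m'}\}$. There is a problem in $\mathbb R^m$ with one action and cover error $d_{\max}$ such that*

$$\|V-\tilde V\|_\infty\ge\eta MH/2000.$$

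*Its representative states are sampled states. If $m'=m-1$, it has $M(M+1)$ transitions.*

**Proof:** First, we define the rounded problem. Let $\mathbf e$ be a unit vector and let $\mathbf s_i=\mathbf p_i+\mathbf e/2$. The representative states are all $\mathbf p_j$ and $\mathbf s_j$. Site $\mathbf p_j$ carries $w_j$ copies of a block of $M$ transitions. If $m'=m-1$, we place the sites in the hyperplane orthogonal to $\mathbf e$ and set $w_j=1$. If $m'=m$, we set $w_j=\lceil\exp[(1-\langle\mathbf e,\mathbf p_j\rangle)/(2\sigma^2)]\rceil$.

Let $\Lambda_{ij}$ be the total weight that the rounded kernel at $\mathbf s_i$ gives to site $j$. As a function of $j$, it is proportional to $K_{ij}w_j\exp[\langle\mathbf e,\mathbf p_j\rangle/(2\sigma^2)]$. So $\Lambda_{ij}\le\Lambda_{ij}/\Lambda_{ii}\le2K_{ij}$. By Equation 8,

$$\epsilon_i=\sum_j\Lambda_{ij}(i-j)^2\le4\sum_{l\ge1}\frac{l^2}{(1+l)^{11}}\le\frac1{400},$$

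and $\epsilon_i\le M^{-7}$ at the ends. Let $h_i=\sum_j\Lambda_{ij}\,j\in[0,M]$. Then $|h_i-i|\le\epsilon_i$ and $\Lambda_{ii}\ge1-\epsilon_i$.

We choose the next states so that the average $\bar h_j$ of $h$ over the next states of block $j$ satisfies

$$|\bar h_j-j|\le2/M.\tag{9}$$

At an end $j$, one transition leads to the adjacent state, $\mathbf s_1$ or $\mathbf s_{M-1}$, and the others lead to $\mathbf s_j$. At an interior site, each transition leads either *up* to $\mathbf s_{j+1}$ or *down* to $\mathbf s_{j-1}$. The fraction of up transitions is $(j-h_{j-1})/(h_{j+1}-h_{j-1})$, rounded to the nearest multiple of $1/M$. It lies in $[0.48,0.52]$, and Equation 9 holds in both cases.

All transitions at site $j$ pay $\frac12+\frac M6(j-\gamma\bar h_j)$. This lies in $[0,1]$ by Equation 9 and $1-\gamma\le M^{-2}$. Substitution into Equation 2 shows that

$$\tilde V(\mathbf s_i)=H/2+Mh_i/6.$$

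Second, we define the original sample. The up transitions of each interior site start at $\mathbf p_j+d_{\max}\mathbf e$, and all other transitions start at their sites. Since $d_{\max}\le\sigma^2/50$, rounding returns each moved state to its site. The diameter is less than 1.

We have $\langle\mathbf e,\mathbf s_i-\mathbf p_j\rangle\in[1/4,3/4]$. So the move multiplies the unnormalized weight of an up transition at $\mathbf s_i$ by $e^{g}$, where

$$g=\eta\,\big(\langle\mathbf e,\mathbf s_i-\mathbf p_j\rangle-d_{\max}/2\big)\in[\eta/8,\eta].$$

The normalizing constant grows by a factor $Z_i\in[1,e^\eta]$.

Let $A_{it}=r_t+\gamma\tilde V(\mathbf x'_t)-\tilde V(\mathbf s_i)$, and let $B_i=\sum_t\lambda_t(\mathbf s_i)A_{it}$ be the Bellman residual of $\tilde V$ in the original problem. Since $\sum_t\tilde\lambda_t(\mathbf s_i)A_{it}=0$,

$$Z_iB_i=\sum_{t\text{ up}}\tilde\lambda_t(\mathbf s_i)\,(e^{g}-1)\,A_{it}.$$

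For an up transition at site $j$,

$$A_{it}=\tfrac M6\big[j-h_i+\gamma(h_{j+1}-\bar h_j)\big]\ge\tfrac M6\,(j-i+0.9).$$

The sites $j>i$ thus contribute nonnegative terms, and the sites $j<i$ contribute at least $-2\eta\epsilon_iM/6$ in total. If $i$ is interior, site $i$ contributes at least $0.99\cdot0.48\cdot(\eta/8)\cdot0.9\cdot M/6$. Therefore

$$B_i\ge\eta M/150\ \text{ in the interior},\qquad B_i\ge-\eta M^{-6}\ \text{ at the ends}.\tag{10}$$

Finally, we show that the original chain $P$ on $\mathbf s_0,\dots,\mathbf s_M$ spends a constant fraction of its discounted time in the interior. Let $f_i=h_i(M-h_i)\in[0,M^2/4]$, and let $U$ be the change in $h$ during one step from $\mathbf s_i$. In the rounded chain, $|\mathbb EU|\le2/M$ by Equation 9. Also $\mathbb EU^2\le1.02$, because $|U|\le|i-j|+1.005$ when site $j$ is drawn. The original probabilities are within a factor of $e^\eta\le e^{1/M}$ of the rounded ones. So in the original chain, $|\mathbb EU|\le4/M$ and $\mathbb EU^2\le1.1$. Hence, for all $i$,

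$$(f-\gamma Pf)_i=(2h_i-M)\,\mathbb EU+\mathbb EU^2+(1-\gamma)(Pf)_i\le6.$$

At an end, $f_i\le M^{-6}$. With probability at least $0.97/M$, the chain moves to the adjacent state, where $f\ge0.97M$. So $(f-\gamma Pf)_i\le-1/2$ at the ends.

Let $W$ be the expected discounted time in the interior, starting from $\mathbf s_0$. Applying $G$ to $f-\gamma Pf$ gives $0\le f_0\le6W-(H-W)/2$, and thus $W\ge H/13$. By Equation 10,

$$V(\mathbf s_0)-\tilde V(\mathbf s_0)=(GB)_0\ge\eta MH\left(\tfrac1{1950}-M^{-7}\right)\ge\frac{\eta MH}{2000}.\quad■$$

### Matching bounds

Fix $m$, $\mathcal A$, $\gamma<1$, $\sigma\le1$, and $0<d_{\max}\le1/4$. Let $\mathcal E$ be the supremum of $\|V-\tilde V\|_\infty$ over all Euclidean problems and sets of representative states with these parameters. Let $\mathcal E_n$ be the same supremum over samples of at most $n$ transitions. Define

$$F(m')=H\min\{1,\ \eta\sqrt H,\ \eta\sigma^{-m'}\}.$$

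**Proposition 7.** *There are constants $c,C>0$, depending only on $m$, such that*

$$c\,F(m)\le\mathcal E\le C|\mathcal A|\,F(m),$$

*and, for all $n\ge2|\mathcal A|\sigma^{2-2m}$,*

$$c\,F(m-1)\le\mathcal E_n\le C|\mathcal A|\ln^2(enH)\,F(m-1).$$

**Proof:** The error never exceeds $H$. The upper bounds then follow from Propositions 1, 4, and 5, and from $N_\sigma\le(5/\sigma)^m$.

For the lower bounds, it suffices to consider one action, since the sample can be copied for each action. Let $m'\in\{m-1,m\}$, $c_0=1$, and $M=\lfloor\min\{1/\eta,\sqrt H,c_{m'}\sigma^{-m'}\}\rfloor$. Then $c_{m'}F(m')\le\eta H(M+1)$. If $M\ge50$, Proposition 6 gives the claim. When $m'=m-1$, it uses at most $2\sigma^{2-2m}$ transitions.

If $M<50$, then $c_{m'}F(m')\le50H\min\{1,\eta\}$. Take two transitions on a line. They start at $0$ and $d_{\max}$, pay 0 and 1 respectively, and both lead to the state 1. With the representative states $\{0,1\}$, we have $\tilde V(1)=H/2$. In the original problem, the log-odds of the second transition at state 1 are at least $7\eta/8$. So

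$$V(1)-\tilde V(1)\ge\tfrac H2\tanh(7\eta/16)\ge\tfrac H5\min\{1,\eta\}.\quad■$$

## Conclusions

We determine the worst-case error of kernel-based RL on representative states up to a constant factor, jointly in the cover error, the kernel width, and the horizon. As a fraction of the range of values, the error grows as $\sqrt H$ and stops growing by the time $\sqrt H$ reaches order $\sigma^{-m}$. No smoothness of the rewards or dynamics is needed.

Some questions remain open. Our bounds differ by a factor of $|\mathcal A|$, and by logarithmic factors when the sample size is restricted. The constants in Proposition 7 deteriorate quickly with $m$, so Proposition 1 is the useful bound in high dimension. Finally, our lower bounds concern covers with a given $d_{\max}$, and they do not exclude better guarantees for other ways of compressing the sample.

## References

Azar, M. G.; Munos, R.; and Kappen, H. 2013. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning* 91:325–349.

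Barreto, A.; Precup, D.; and Pineau, J. 2016. Practical kernel-based reinforcement learning. *Journal of Machine Learning Research* 17:1–70.

Beygelzimer, A.; Kakade, S.; and Langford, J. 2006. Cover trees for nearest neighbor. In *Proceedings of ICML*, 97–104.

Chatterjee, K. 2012. Robustness of structurally equivalent concurrent parity games. In *Proceedings of FoSSaCS*.

Domingues, O.; Ménard, P.; Pirotta, M.; Kaufmann, E.; and Valko, M. 2021. A kernel-based approach to non-stationary reinforcement learning in metric spaces. In *Proceedings of AISTATS*.

Kearns, M., and Singh, S. 2002. Near-optimal reinforcement learning in polynomial time. *Machine Learning* 49:209–232.

Kveton, B., and Theocharous, G. 2012. Kernel-based reinforcement learning on representative states. In *Proceedings of AAAI*.

Langberg, M., and Schulman, L. 2010. Universal ε-approximators for integrals. In *Proceedings of SODA*.

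Minty, G. 1962. Monotone (nonlinear) operators in Hilbert space. *Duke Mathematical Journal* 29:341–346.

Morton, G. 1966. A computer oriented geodetic data base and a new technique in file sequencing. Technical report, IBM.

O'Cinneide, C. 1993. Entrywise perturbation theory and error analysis for Markov chains. *Numerische Mathematik* 65:109–120.

Ormoneit, D., and Sen, S. 2002. Kernel-based reinforcement learning. *Machine Learning* 49:161–178.

Puterman, M. 1994. *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. John Wiley & Sons.

Solan, E. 2003. Continuity of the value of competitive Markov decision processes. *Journal of Theoretical Probability* 16:831–845.

Thiede, E.; Van Koten, B.; and Weare, J. 2015. Sharp entrywise perturbation bounds for Markov chains. *SIAM Journal on Matrix Analysis and Applications* 36:917–941.

Zhang, Z.; Ji, X.; and Du, S. 2022. Horizon-free reinforcement learning in polynomial time: The power of stationary policies. In *Proceedings of COLT*.
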